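# MINIMAX INDEX POLICIES FOR DISCOUNTED BANDIT PROBLEMS WITH AVAILABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a bandit can become unavailable, no index policy is optimal. This paper determines how close to optimal an index policy can be in the two problems of Dayanik, Powell, and Yamazaki. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. For intermittently available arms, we prove that every index policy loses a factor of at least $H$ in the worst case, and we give an index that never loses more than a factor of $H+2$. For arms that break down and can be repaired, every index policy loses a factor of at least $\sqrt H$, and we give an index that never loses more than $\sqrt{2H}$. These bounds hold for every discount factor and every number of simultaneous plays. The Whittle index does not have the best order in either problem: its worst-case factor is at least of order $H^2$ in the first, already with one play per period, and is exactly $H$ in the second.

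*2020 Mathematics Subject Classification.* Primary 93E20; Secondary 90B36, 90C40.

*Key words and phrases.* Multi-armed bandits, availability constraints, index policies, Whittle index, worst-case ratio.

## 1. Introduction

In a multi-armed bandit problem, a decision maker divides effort among independent projects, called arms, so as to maximize the expected total discounted reward. If one arm is played at a time and the others stay frozen, then it is optimal to attach a number to each state of each arm and to play an arm whose number is largest (Gittins [6]). Such index policies are attractive because they are computed one arm at a time.

In practice, however, a supplier may be out of stock, a customer may leave, and an idle machine may fail. Dayanik, Powell, and Yamazaki [4] modeled these situations by the following two problems, in which $M$ out of $N$ arms may be played in each period.

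**Problem 1.** *Arms disappear and reappear at random, with probabilities that depend on their states and on whether they are played. Only the arms that are present can be played.*

**Problem 2.** *Arms break down at random, again with state- and action-dependent probabilities. A broken arm returns only through a repair, which uses one play, has a cost, and may fail.*

They derived the index of Whittle [15] for both problems, in the second case under a condition on the repair costs. They also proved that neither problem has an optimal index policy, and that no index policy dominates the Whittle index policy on all instances. These results leave open how much an index policy must lose, and whether the Whittle index keeps that loss as small as possible.

We answer both questions. The worst-case ratio of an index rule is the supremum, over all instances with given $\gamma$ and $M$, of the optimal value divided by the value of the index policy. Put $H=1/(1-\gamma)$. When rewards from available arms are nonnegative and passive arms earn nothing, we prove the following bounds on this ratio.

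| | Every index rule | The rule proposed here | The Whittle index |
|---|---|---|---|
| Problem 1 | $\ge H$ | $\le H+2$ | $\ge H^2/13$ (for $M=1$, $\gamma\ge 0.9$) |
| Problem 2 | $\ge \sqrt H$ | $\le\sqrt{2H}$ | $=H$ |

Thus the best ratio is determined up to an additive constant in Problem 1, and up to a factor of $\sqrt2$ in Problem 2. The lower bound for Problem 1 is the hardest part. An *optimal* index would have to order the states as the Whittle index does, so one counterexample suffices in [4]. An approximately optimal index has no such constraint, and we have to defeat every ordering of the states.

The closest earlier work, besides [4], is that of Banks and Sundaram [2], who proved that no index is optimal under switching costs, and of Glazebrook et al. [7], who derived indices for arms that may leave permanently. Mehta et al. [9] studied availability constraints with hidden states. Niño-Mora [11] surveys index policies for restless bandits. Weber and Weiss [14] and Zhang and Frazier [17] give guarantees as $M$ and $N$ grow proportionally, while Ghosh et al. [5] exhibit indexable restless bandits on which the Whittle policy performs poorly.

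Constant-factor guarantees are known in several neighboring models. These include certain average-reward restless bandits (Guha, Munagala, and Shi [8]), undiscounted selection among expiring options (Cygan et al. [3]; Xu, Ghuge, and Perez-Salazar [16]), and search among disappearing boxes [10]. None of these models contains Problem 1 or Problem 2, and we know of no earlier determination of the best worst-case ratio for either problem. The ideas that we borrow are credited where they are used.

Section 2 describes the model. Section 3 defines the indices and states the main theorem. Sections 4 and 5 treat Problems 1 and 2, and Section 6 concludes. The proofs are in the appendix.

## 2. Model

Fix $\gamma\in(0,1)$ and an integer $M\ge1$. The state of arm $n\in\{1,\dots,N\}$ at time $t=0,1,\dots$ is $S_n(t)=(X_n(t),Y_n(t))$. Here $X_n(t)$ lies in a countable set, and $Y_n(t)$ is $1$ if the arm is available and $0$ otherwise. We write $a_n(t)=1$ if the arm is played and $a_n(t)=0$ if it is rested. At most $M$ arms are played in each period. As in [4], this is the same as playing exactly $M$ arms after adding dummy arms that pay nothing.

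If an available arm is played, then $X_n$ moves according to a transition matrix $p^{(n)}$. In every other case $X_n$ stays where it is. After action $a$ in state $(x,y)$, the arm is available in the next period with probability $\theta_n^a(x,y)$. Given the current states and actions, all these transitions are independent.

A rested arm earns nothing. A played arm earns $R_n(S_n(t))$, where $R_n$ is bounded and $R_n(x,1)\ge0$. The two problems differ as follows.

- In Problem 1, an unavailable arm cannot be played.
- In Problem 2, every arm can be played, $R_n(x,0)=-C_n(x)<0$, and $\theta^0_n(x,0)=0$.

These are the settings of [4, Sections 4.3 and 5], with nonnegative rewards so that ratios are meaningful. We do not need the restriction on repair costs in [4, Condition 5.2].

An *instance* consists of finitely many arms and their initial states. The value of a nonanticipating policy $\pi$ and the optimal value are
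$$J^\pi=\mathbb E^\pi\sum_{t=0}^\infty\gamma^t\sum_{n=1}^N a_n(t)R_n(S_n(t)),\qquad J^*=\sup_\pi J^\pi .$$
By convention $\gamma^\infty=0$, and the $k$th largest of fewer than $k$ numbers is zero.

## 3. Index rules and their worst-case ratios

### 3.1. Definitions

**Definition 3.1 (Index rule).** *An index rule $I$ assigns to each arm a function on its state space, which may depend on the data of the arm, on $\gamma$, and on $M$. Among the arms that can be played and have a positive index, the index policy plays the $M$ with the largest indices, or all of them if there are fewer. Ties go to the smaller label. The value of this policy is denoted by $J^I$.*

Zero is thus the index of a dummy arm, and a policy that never idles corresponds to a positive index. No continuity, monotonicity, scale invariance, or computability is assumed. Some convention on ties is necessary, since any policy maximizes a constant index. Our performance guarantees hold however ties are broken.

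**Definition 3.2 (Worst-case ratio).** *For $i=1,2$, let*
$$K_i(I)=\inf\{K\ge1: J^*\le KJ^I\text{ in every instance of Problem } i\},\qquad K_i^*=\inf_I K_i(I),$$
*where $\inf\varnothing=\infty$.*

### 3.2. A family of indices

Fix an arm and drop its label. Let $\mathbb E_s$ denote expectation when the arm starts in state $s$ and is played whenever this is allowed. For a stopping time $\tau$ with values in $\{1,2,\dots,\infty\}$, put
$$F(s,\tau)=\mathbb E_s\sum_{t<\tau}\gamma^ta(t)R(S(t)),\qquad G(s,\tau)=\mathbb E_s\sum_{t<\tau}\gamma^ta(t).$$
If the arm can be played in state $s$, then $1\le G(s,\tau)\le H$, and we define
$$I_D(s)=\sup_\tau\frac{F(s,\tau)}{D+G(s,\tau)},\qquad 0\le D<\infty. \tag{1}$$

The index $W=I_0$ is the Whittle index of [4, (8) and (16)]. In Problem 1 that paper stops only when the arm is available. This makes no difference, because postponing $\tau$ to the next such time changes neither $F$ nor $G$.

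The constant $D$ acts as a fictitious setup time. A term of this kind occurs in the index of Asawa and Teneketzis [1], where it represents an actual switching delay. Here it is charged in every state, including that of an arm which is being played.

In Problem 1, $DI_D(s)$ converges as $D\to\infty$ to
$$V(s)=F(s,\infty),$$
the value of the arm when it has no competitors. We call $V$ the *value index*, and we use the same formula to define $V$ in unavailable states.

**Theorem 3.1.** *Let $\gamma\in(0,1)$, $M\ge1$, and $H=1/(1-\gamma)$.*

(i) *In Problem 1,*
$$H\le K_1^*\le K_1(V)\le H+2 .$$
*If $M=1$ and $\gamma\ge0.9$, then $K_1(W)\ge H^2/13$.*

(ii) *In Problem 2, with $D=\sqrt{H/2}$,*
$$\sqrt H\le K_2^*\le K_2(I_D)\le\sqrt{2H},\qquad\text{whereas}\qquad K_2(W)=H .$$

Part (i) follows from Propositions 4.1–4.3, and part (ii) from Propositions 5.1 and 5.2.

## 4. The minimax ratio for Problem 1

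### 4.1. The guarantee of the value index

Let $\sigma_n$ be the first time at which arm $n$ is available. These times are independent and do not depend on the policy. Each is identically zero, identically infinite, or geometric on $\{1,2,\dots\}$. Put
$$v_n=V_n(X_n(0),1),\qquad Z_n=\gamma^{\sigma_n}v_n,$$
and let $\Gamma$ be the sum of the $M$ largest of $Z_1,\dots,Z_N$. Then $\mathbb E\Gamma$ is the reward of a decision maker who knows all the $\sigma_n$ in advance but must commit to $M$ arms. We compare both policies with this benchmark.

**Lemma 4.1.** *We have $J^V\ge\mathbb E\Gamma$.*

**Lemma 4.2.** *We have $J^*\le(H+2)\,\mathbb E\Gamma$.*

The second lemma splits each value into a common price and an excess, as in threshold proofs of prophet inequalities (Samuel-Cahn [12]). The lack of memory of $\sigma_n$ keeps the total excess of order $\mathbb E\Gamma$ rather than $H\,\mathbb E\Gamma$. Together the lemmas give the following.

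**Proposition 4.1.** *In every instance of Problem 1, $J^*\le(H+2)J^V$.*

For a finite-state arm, $V$ is obtained by solving one system of linear equations.

### 4.2. A lower bound for every index rule

**Proposition 4.2.** *For every $\rho\in(1-\gamma,1)$ there are a finite-state arm with rewards in $[0,1]$ and an integer $N$ with the following property. For every index function $I$ on the states of this arm, $N$ copies of the arm can be given initial states for which $J^*>0$ and $J^I\le\rho J^*$. Consequently, $K_1^*\ge H$.*

The arm and $N$ are chosen before the index. The bound therefore holds even for identical arms whose common index is tailored to the entire model.

The proof uses three groups of arms. The first works toward a distant reward. The second waits for a while and then advances in the periods when the first is absent. It becomes ready to pay exactly when the first group cannot afford an interruption, and it takes priority. Meanwhile a third group, which could have paid in every period, is never played. We show that an index can avoid a large loss here only by undervaluing the initial state of the first group, by a fixed factor, relative to the state in which that group is interrupted. Repeating the argument produces a state that is undervalued too much.

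### 4.3. The Whittle index

**Proposition 4.3.** *If $M=1$ and $\gamma\ge0.9$, then there is an instance of Problem 1 with four finite-state arms in which $J^*\ge H$ and $J^W\le13/H$.*

Hence $K_1(V)/K_1^*\to1$ as $\gamma\uparrow1$, while $K_1(W)/K_1^*\to\infty$ for $M=1$.

## 5. The minimax ratio for Problem 2

### 5.1. The guarantee of the index $I_D$

In Problem 2 an arm never improves while it rests. The interruptions used in Section 4.2 are then impossible, and a better guarantee is available.

Fix $D\in[0,\infty)$ and run the policy of $I_D$. Let $A_t$ be the set of arms played at time $t$. For $n\in A_t$, let $\lambda_n(t)$ be the smallest index that arm $n$ has had during its current uninterrupted run of plays, up to and including time $t$. This is the prevailing charge of Weber [13], reset at the start of each run. Put $\Lambda_t=\sum_{n\in A_t}\lambda_n(t)\ge0$.

**Lemma 5.1.** *We have $J^{I_D}\ge D\Lambda_0+\mathbb E\sum_{t\ge0}\gamma^t\Lambda_t$.*

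**Lemma 5.2.** *We have $J^*\le H\Lambda_0+2D\,\mathbb E\sum_{t\ge0}\gamma^t\Lambda_t$.*

The factor $2$ comes from the coupling and charging argument familiar for greedy policies; see, for example, [16, Theorem 1.2].

If $2D^2=H$, the right-hand side in Lemma 5.2 is exactly $2D$ times that in Lemma 5.1. If $D=0$, the lemmas give $J^*\le H\Lambda_0\le HJ^W$. This proves the next result.

**Proposition 5.1.** *In every instance of Problem 2, $J^*\le\sqrt{2H}\,J^{I_D}$ for $D=\sqrt{H/2}$, and $J^*\le HJ^W$.*

A positive index $I_D(s)$ is the charge $\lambda$ per play at which the optimal net profit from the arm equals $D\lambda$; see (6) below. It can therefore be computed by bisection over optimal stopping problems. This equation is a single-arm analogue of the balancing of a multiplier against a surplus in [8].

### 5.2. A lower bound for every index rule

**Proposition 5.2.** *We have $K_2^*\ge\sqrt H$ and $K_2(W)\ge H$. Both bounds hold already for identical deterministic arms with three values of $X$ and a constant repair cost.*

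The two instances in the proof are discounted counterparts of the usual examples against ranking by total value and by reward rate; compare [16, Examples 1.2 and 1.3].

## 6. Conclusion

We have measured the cost of using an index policy under availability constraints. The best worst-case ratio is $1/(1-\gamma)+O(1)$ when arms can return on their own, and is of order $1/\sqrt{1-\gamma}$ when they return only through repair. Explicit indices attain these rates, and the Whittle index attains neither.

These are worst-case statements, and they do not conflict with the good performance of the Whittle index on the Bernoulli arms tested in [4]. We have not determined the exact position of $K_1^*$ in $[H,H+2]$, the leading constant of $K_2^*$, or the exact order of $K_1(W)$.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

By the definition of $V_n$,
$$V_n(S_n(t))=a_n(t)R_n(S_n(t))+\gamma\,\mathbb E\big[V_n(S_n(t+1))\mid S_n(t),a_n(t)\big] \tag{2}$$
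whenever arm $n$ is played or is unavailable.

Construct the process by drawing $\sigma=(\sigma_1,\dots,\sigma_N)$ first and driving arm $n$ from time $\sigma_n$ on by independent randomness. Condition on $\sigma$. Every arm with $\sigma_n\le t$ still makes its transition at time $t$ according to its original law.

Choose a set $A$ of at most $M$ arms, all with finite $\sigma_n$, such that $\sum_{n\in A}Z_n=\Gamma$. Let $k(t)$ be the number of $n\in A$ with $\sigma_n\le t$. Under the value index policy, rank all arms with $\sigma_n\le t$ by decreasing $V_n(S_n(t))$, putting played arms first among equals. Let $B_t$ consist of the first $k(t)$ of them, and put
$$\Phi_t=\sum_{n\in B_t}V_n(S_n(t)).$$

An available arm of positive value that is not played has $M$ played arms ranked ahead of it, so it is not in $B_t$. Thus each arm in $B_t$ satisfies (2) or has value zero. If $r(t)$ is the total reward at time $t$, then nonnegativity gives
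$$\mathbb E[\Phi_t\mid\sigma]\le\mathbb E\Big[r(t)+\gamma\sum_{n\in B_t}V_n(S_n(t+1))\,\Big|\,\sigma\Big].$$

Put $u_t=\sum_{n\in A:\,\sigma_n=t}v_n$. The disjoint union of $B_t$ and $\{n\in A:\sigma_n=t+1\}$ consists of $k(t+1)$ arms with $\sigma_n\le t+1$. Therefore
$$\sum_{n\in B_t}V_n(S_n(t+1))\le\Phi_{t+1}-u_{t+1}.$$
Also $\Phi_0\ge u_0$. Since $\Phi_t$ is bounded, multiplying by $\gamma^t$ and summing yields
$$\mathbb E\Big[\sum_{t\ge0}\gamma^tr(t)\,\Big|\,\sigma\Big]\ge\sum_{t\ge0}\gamma^tu_t=\Gamma. \qquad\square$$

### A.2. Proof of Lemma 4.2

An unavailable arm earns nothing until it returns, so $V_n(x,0)\le V_n(x,1)$. Hence (2) holds with "$\ge$" when an available arm is rested. Under any policy $\pi$, the discounted reward from arm $n$ before time $t$, plus $\gamma^tV_n(S_n(t))$, is therefore a bounded supermartingale. If $\tau_n\ge\sigma_n$ is the time of the first play of arm $n$, optional sampling gives
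$$J^\pi\le\mathbb E\sum_n\gamma^{\tau_n}v_n .$$

Let $\zeta$ be the $M$th largest of all the $Z_j$, and let $\zeta_n$ be the $M$th largest of the $Z_j$ with $j\ne n$. Then $\zeta_n\le\zeta\le\Gamma/M$, and $\zeta_n$ is independent of $\sigma_n$. Define
$$e_n=\begin{cases}(v_n-\zeta_n)^+,&\sigma_n=0,\\ \gamma^{\sigma_n}(v_n-\zeta_n/\gamma)^+,&\sigma_n\ge1.\end{cases}$$
In both cases $\gamma^{\tau_n}v_n\le\gamma^{(\tau_n-1)^+}\zeta+e_n$. At most $M$ of the $\tau_n$ equal any given finite time. Consequently,
$$J^\pi\le(1+H)\,\mathbb E\Gamma+\sum_n\mathbb Ee_n. \tag{3}$$

We claim that
$$\mathbb Ee_n\le\mathbb E\big[Z_n1_{\{Z_n>\zeta_n\}}\big]. \tag{4}$$
This is clear if $\sigma_n\equiv0$ or $\sigma_n\equiv\infty$. Suppose that $\sigma_n$ is geometric with parameter $q$, and condition on $\zeta_n=z$. If $z\ge\gamma v_n$, then $e_n=0$. Otherwise let $k=\sup\{j\ge1:\gamma^jv_n>z\}$, which may be infinite. Then $\gamma^kv_n\le z/\gamma$, and
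$$\mathbb E\big[Z_n1_{\{Z_n>z\}}\big]=v_n\,\mathbb E[\gamma^{\sigma_n}]\big(1-(\gamma(1-q))^k\big)\ge\mathbb E[\gamma^{\sigma_n}]\,(v_n-z/\gamma).$$
This proves (4).

At most $M$ arms satisfy $Z_n>\zeta_n$, because among $M+1$ such arms the one with the smallest $Z_n$ would violate the inequality. Thus (4) gives $\sum_n\mathbb Ee_n\le\mathbb E\Gamma$, and the lemma follows from (3). $\square$

### A.3. Proof of Proposition 4.2

**Constants.** We make the following choices in order. None depends on the index.

- Choose $\delta\in(0,1)$ and an integer $\ell\ge1$ with $\alpha:=\delta H(\rho-2\gamma^{2\ell})>1$. This is possible because $\rho H>1$.
- Put $c=(1-\gamma)^2/2$, and let $r_0\le c$ be an integer power of $\delta$.
- Choose positive integers $T_0$ and $j_0$ with $\gamma^{T_0+1}\le c$ and $\alpha^{-j_0}\le c\gamma^2r_0$. Put $k_0=1+j_0(T_0+1+\ell)$.
- Let $r_{\min}\le c^2\gamma^{2k_0}r_0$ be an integer power of $\delta$. The numbers $1,\delta,\delta^2,\dots,r_{\min}$ are called *prizes*.
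- Put $v_{\min}=\gamma^{2k_0}r_{\min}$, $\varepsilon=\gamma^{2\ell}v_{\min}/2$, and $\eta=\varepsilon/H$. Note that $2\varepsilon<\rho v_{\min}$.
- Choose an integer $m$ with $H\gamma^m\le\varepsilon$.
- Choose $N\ge(m+2)M$ so large that, with probability at least $1-\eta$, each of the values $1,\dots,m$ occurs at least $M$ times among $N-M$ independent geometric variables with parameter $\eta$.

**The arm.** The values of $X$ are a terminal state and the *words* $x=\omega_1\cdots\omega_k\,r$. Here $0\le k\le k_0$, each letter $\omega_j$ is $\mathsf f$ or $\mathsf d$, and $r$ is a prize. A word is *fragile* if it begins with $\mathsf f$. All other words, including the bare prizes, are *durable*.

Playing a bare prize $r$ pays $r$ and sends the arm to the terminal state, where it is unavailable forever. Playing any other word $x$ pays nothing and replaces $x$ by the word $x^+$ obtained by deleting the first letter. The arm is then available in the next period if $x^+$ is fragile, and unavailable if $x^+$ is durable. Under the passive action,
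$$\theta^0(x,1)=\theta^0(x,0)=1\quad(x\text{ durable}),\qquad\theta^0(x,1)=0,\quad\theta^0(x,0)=\eta\quad(x\text{ fragile}).$$

If the arm is played whenever it is available, a step into a fragile word takes one period and a step into a durable word takes two. Write $V(x)=V(x,1)$ and $I(x)=I(x,1)$. Every word has $V(x)\ge v_{\min}$. If at least $M$ arms start in $(x,1)$, then $J^*\ge MV(x)$.

Suppose, for a contradiction, that
$$J^I>\rho J^*\quad\text{for all initial states of the $N$ arms with }J^*>0. \tag{5}$$

**Step 1.** *Every word has $I(x)>0$. If $x$ is not a bare prize, then $I(x^+)\ge I(x)$.*

Start all arms with $X=x$. Make all of them available if $x$ is durable, and exactly $M$ of them if $x$ is fragile. If $I(x)\le0$, nothing is ever played, contrary to (5).

Now suppose that $I(x^+)<I(x)$. With probability at least $1-\eta$, there are at least $M$ arms in state $(x,1)$ at each time $t<m$. For durable $x$ this holds surely, because $N\ge mM$. For fragile $x$ it follows from the choice of $N$, applied to the first return times of the initially unavailable arms.

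On this event no arm is played in $x^+$ before time $m$, so no reward is earned before time $m$. Hence
$$J^I\le MH(\gamma^m+\eta)\le2M\varepsilon<\rho Mv_{\min}\le\rho J^*,$$
contrary to (5).

**Step 2.** *If $x$ is a word and $r\le cV(x)$ is a prize, then $I(r)<I(x)$.*

Start the first $N-M$ arms in $(r,1)$ and the last $M$ in $(x,1)$. If $I(r)\ge I(x)$, only arms of the first kind are played before time $m$. Since $Hc<\rho/2$ and $\varepsilon<\rho V(x)/2$, we get
$$J^I\le M(Hr+\varepsilon)<\rho MV(x)\le\rho J^*,$$
contrary to (5). This proves the step.

Let $\kappa(x)$ be the smallest prize $r$ with $I(r)>I(x)$, and put $\kappa(x)=\infty$ if there is none. It has the following properties.

(a) $\kappa(x)>cV(x)$.

(b) If $I(x)\le I(z)$, then $\kappa(x)\le\kappa(z)$.

(c) Every prize $r<\kappa(x)$ satisfies $I(r)\le I(x)$.

(d) If $x$ ends in $r_0$, then $\kappa(x)\le1$.

Property (a) follows from Step 2, and (b) and (c) from the definition. For (d), Steps 1 and 2 give $I(x)\le I(r_0)<I(1)$.

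**Step 3.** *Let $x$ be a fragile word that ends in $r_0$ and has at most $k_0-(T_0+1+\ell)$ letters. Then there is a fragile word $x'$ that ends in $r_0$, has at most $T_0+1+\ell$ more letters than $x$, and satisfies*
$$\frac{\kappa(x')}{V(x')}\le\frac1\alpha\,\frac{\kappa(x)}{V(x)} .$$

By (d), $\kappa(x)$ is a prize. Using powers to denote repeated letters, define the words
$$z=\mathsf d^{\ell}\,\kappa(x),\qquad x_j=\mathsf f^{\,j}\,\mathsf d^{\ell}\,x\quad(1\le j\le T_0+1).$$
Let $T$ be the smallest element of $\{0,\dots,T_0\}$ with $I(x_{T+1})<I(z)$, and let $T=T_0$ if there is none. In either case $I(x_j)\ge I(z)$ for $1\le j\le T$. Put $x'=x_{T+1}$ and $L=T+2\ell+1$. Then
$$V(x')=\gamma^LV(x),\qquad V(z)=\gamma^{2\ell}\kappa(x).$$

Let $\mu=\min\{\kappa(x'),\kappa(z)\}$, which is finite by (d). By (a),
$$\kappa(x')>cV(x'),\qquad\kappa(z)>c\gamma^{2\ell}\kappa(x)>c^2V(x').$$
Thus $\mu>c^2\gamma^{2k_0}r_0\ge r_{\min}$, and $r=\delta\mu$ is a prize. By (c) and Step 1, $I(r)$ is at most the index of $x'$, of $z$, and of every word obtained from them by deleting initial letters.

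Consider the following initial state.

- Group 1 consists of arms $1,\dots,M$, in state $(x',1)$.
- Group 2 consists of arms $M+1,\dots,2M$, in state $(z,0)$.
- Group 3 consists of the remaining arms, in state $(r,1)$.

As long as group 1 or group 2 is available, group 3 is not played, since it also loses ties. The index policy therefore acts as follows.

1. At time $0$, group 2 is unavailable and group 1 is played.
2. At each time $t=1,\dots,T$, group 1 is in $x_{T+1-t}$ and is played. Group 2 waits in $(z,1)$.
3. Group 2 is played at times $T+1,T+3,\dots,T+2\ell-1$, and group 1 at times $T+2,T+4,\dots,T+2\ell$. At each of these times the other of the two groups is unavailable.
4. At time $L$, group 1 is available in $x$, and group 2 is available in the bare prize $\kappa(x)$. Since $I(\kappa(x))>I(x)$, group 2 is played. Group 1 is fragile and becomes unavailable.

Each arm of group 1 now returns with probability $\eta$ per period and can pay at most $1$ in total. Its expected discounted reward is thus at most $\eta H=\varepsilon$. Group 3 is not played before time $L+1$, so it contributes at most $M\gamma^{2\ell}Hr$. It follows that
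$$J^I\le M\big(\gamma^L\kappa(x)+\gamma^{2\ell}Hr+\varepsilon\big).$$
On the other hand, playing group 3 in the first $m$ periods shows that
$$J^*\ge MHr(1-\gamma^m)\ge M(Hr-\varepsilon)>0.$$
Using (5) and $2\varepsilon\le\gamma^{2\ell}Hr$, we obtain
$$\gamma^L\kappa(x)>(\rho-2\gamma^{2\ell})Hr=\alpha\mu .$$

It remains to identify $\mu$. If $I(x')<I(z)$, then $\mu=\kappa(x')$ by (b). Otherwise $T=T_0$, and
$$\kappa(z)>c\gamma^{2\ell}\kappa(x)\ge\gamma^L\kappa(x)>\mu,$$
so again $\mu=\kappa(x')$. Dividing $\alpha\kappa(x')<\gamma^L\kappa(x)$ by $V(x')=\gamma^LV(x)$ proves the step.

**Step 4.** The fragile word $\mathsf f\,r_0$ has value $\gamma^2r_0$. By (d), its ratio $\kappa/V$ is at most $1/(\gamma^2r_0)$. The choice of $k_0$ allows us to apply Step 3 $j_0$ times, starting from this word. We obtain a word $x$ with
$$\frac{\kappa(x)}{V(x)}\le\frac{\alpha^{-j_0}}{\gamma^2r_0}\le c,$$
which contradicts (a). Hence (5) is false. Every index rule therefore has $K_1(I)\ge1/\rho$, and letting $\rho\downarrow1-\gamma$ gives $K_1^*\ge H$. $\square$

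### A.4. Proof of Proposition 4.3

Put $q=1-\gamma\le0.1$, and take an integer $\ell\ge2$ so large that $(1-\gamma^2)/(1-\gamma^{2\ell})<2q$. A *stream of rate $u$* pays $u$ at each play, stays available while it is played, and disappears forever when it is first rested. Its Whittle index is $u$. The four arms are as follows.

- Arm 1 is a stream of rate $1$, available at time $0$.
- Arm 2 is available at time $0$. We describe its behavior when it is played whenever available; the remaining passive transitions are immaterial. Its first play pays nothing and selects one of two deterministic branches, revealed at time $1$.
  - With probability $q$ (success), it is available without reward at times $1,3,\dots,2\ell-1$, and it is a stream of rate $3\gamma^{-2\ell}$ from time $2\ell$.
  - Otherwise (failure), it is available without reward at time $1$ and at times $2,4,\dots,2\ell$, and it is a stream of rate $8q\gamma^{-2\ell-1}$ from time $2\ell+1$.
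- Arm 3 is available exactly at even times, whatever the actions. Its first $\ell-1$ plays pay nothing. Its $\ell$th play pays $4\gamma^{-2\ell}$, after which it disappears.
- Arm 4 is like arm 3, but it is available at odd times and its $\ell$th play pays $9q\gamma^{-2\ell-1}$.

Before their first plays, arms 3 and 4 have, when available, the indices
$$W_3=4\gamma^{-2}\frac{1-\gamma^2}{1-\gamma^{2\ell}}<8q\gamma^{-2}<1,\qquad W_4=9q\gamma^{-3}\frac{1-\gamma^2}{1-\gamma^{2\ell}}<8q .$$

For arm 2 at time $0$, take $\tau=1$ after failure and $\tau=\infty$ after success. Then $F=3qH=3$ and $G\le1+qH=2$, so the index is at least $3/2$. The Whittle policy plays arm 2, and arm 1 is lost.

Taking $\tau=\infty$ in (1) shows that $W\ge V/H$. Thus, when arm 2 is available at a time $t\ge1$ on its schedule, its index is at least $3\gamma^{-t}$ after success and at least $8q\gamma^{-t}$ after failure.

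After success, arm 2 takes priority over arm 4 at odd times, and arm 3 is played at times $2,4,\dots,2\ell-2$. At time $2\ell$, arm 3 has index $4\gamma^{-2\ell}$, which exceeds the rate of the stream. It is played and arm 2 is lost. Arm 4 then pays at time $4\ell-1$. The total discounted reward is $4+9q\gamma^{2\ell-2}$.

After failure, arm 2 takes priority over arm 4 at time $1$ and over arm 3 at even times. Arm 4 is played at times $3,5,\dots,2\ell-1$. At time $2\ell+1$ its index exceeds the rate of the stream, so it is played and arm 2 is lost. Arm 3 then pays at time $4\ell$. The total discounted reward is $9q+4\gamma^{2\ell}$.

As $\ell\to\infty$, we get $J^W\to4q+9q(1-q)<13/H$. Playing arm 1 forever earns $H$. $\square$

### A.5. Proof of Lemma 5.1

We begin with a single arm of Problem 2. Put $i(s)=\max\{I_D(s),0\}$ and
$$Q(s,\lambda)=\sup_\tau\{F(s,\tau)-\lambda G(s,\tau)\},\qquad U(s,\lambda)=\max\{Q(s,\lambda),0\}.$$
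Both functions are nonincreasing in $\lambda$. The Bellman equation of this discounted stopping problem is
$$Q(s,\lambda)=R(s)-\lambda+\gamma\,\mathbb E_sU(S(1),\lambda).$$
Since $1\le G\le H$, the function $\lambda\mapsto Q(s,\lambda)-D\lambda$ is continuous and strictly decreasing, and its zero is $I_D(s)$. Hence
$$i(s)=\min\{\lambda\ge0:U(s,\lambda)\le D\lambda\},\qquad U(s,i(s))=D\,i(s), \tag{6}$$
and
$$U(s,\lambda)\ge R(s)-\lambda+\gamma\,\mathbb E_sU(S(1),\lambda),\quad\text{with equality if }0<\lambda\le i(s). \tag{7}$$

Next, for $\lambda\ge0$,
$$U((x,0),\lambda)\le U((x,1),\lambda),\qquad i(x,0)\le i(x,1). \tag{8}$$
Indeed, suppose that $u=U((x,0),\lambda)>U((x,1),\lambda)\ge0$. A repair does not change $X$, so the Bellman equation gives $u\le-C(x)-\lambda+\gamma u<u$, which is impossible. The second inequality follows from the first and (6). A rested arm either keeps its state or breaks down. Therefore resting increases neither $U$ nor $i$.

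Now run the index policy, and let $m_t$ be the $(M+1)$st largest of the numbers $i_n(S_n(t))$. Played arms have $i_n\ge m_t$, and rested arms have $i_n\le m_t$. If $m_t>0$, exactly $M$ arms are played. By (8), only arms in $A_t$ can have $i_n>m_t$ at time $t+1$, so $m_{t+1}\le m_t$. It follows that
$$\lambda_n(t)\ge m_t\quad(n\in A_t),\qquad\Lambda_t\ge Mm_t. \tag{9}$$

Define $\Psi_t=\sum_{n\in A_t}U_n(S_n(t),\lambda_n(t))$. We claim that
$$\sum_{n\in A_t}U_n(S_n(t+1),\lambda_n(t))\le\Psi_{t+1}. \tag{10}$$
There are three kinds of arms to compare.

- If $n\in A_t\cap A_{t+1}$, then $\lambda_n(t+1)\le\lambda_n(t)$. Its term on the left is at most its term on the right.
- If $n\in A_t\setminus A_{t+1}$, then $i_n(S_n(t+1))\le m_{t+1}\le\lambda_n(t)$. By (6), its term on the left is at most $Dm_{t+1}$.
- If $n\in A_{t+1}\setminus A_t$, then a new run begins. By (6), its term on the right is $D\,i_n(S_n(t+1))\ge Dm_{t+1}$.

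If $m_{t+1}=0$, then (10) follows at once. Otherwise $|A_{t+1}|=M\ge|A_t|$, so there are at least as many arms of the third kind as of the second, and (10) follows again.

For $n\in A_t$ we have $0<\lambda_n(t)\le i_n(S_n(t))$, so equality holds in (7). With $r(t)$ the total reward at time $t$, (10) gives
$$\mathbb E\Psi_t\le\mathbb E[r(t)-\Lambda_t+\gamma\Psi_{t+1}].$$
Multiply by $\gamma^t$ and sum. All terms are bounded, and $\Psi_0=D\Lambda_0$ by (6). $\square$

### A.6. Proof of Lemma 5.2

Let $\pi$ be any policy, and couple it with the index policy as follows. For each arm, draw the time at which it would break down if it were never played. Each policy uses this time until it first plays the arm, and uses fresh randomness from then on.

Let $h_n(t)$ be the value of $i_n$ at time $t$ along the never-played trajectory. It is nonincreasing by (8). Put $c_n=h_n(0)$. Let $\tau_n$ and $\tau_n'$ be the times of the first play of arm $n$ under $\pi$ and under the index policy. Terms with an infinite time are read as zero.

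By (7), (8), and $U_n\ge0$, the process
$$\sum_{u<t}\gamma^ua_n(u)\big(R_n(S_n(u))-c_n\big)+\gamma^tU_n(S_n(t),c_n)$$
is a bounded supermartingale under $\pi$. Since $c_n\ge h_n(\tau_n)$, equation (6) gives $U_n(S_n(\tau_n),c_n)\le Dh_n(\tau_n)$. Moreover, $\Lambda_0$ is the sum of the $M$ largest $c_n$, so $\sum_na_n(t)c_n\le\Lambda_0$ for every $t$. Optional sampling at $\tau_n$ therefore yields
$$J^\pi\le H\Lambda_0+D\,\mathbb E\sum_n\gamma^{\tau_n}h_n(\tau_n). \tag{11}$$

We split the last sum in two. If $\tau_n'\le\tau_n<\infty$, then
$$\gamma^{\tau_n}h_n(\tau_n)\le\gamma^{\tau_n'}h_n(\tau_n')=\gamma^{\tau_n'}\lambda_n(\tau_n').$$
These terms add up to at most $\sum_t\gamma^t\Lambda_t$.

If $\tau_n=t<\tau_n'$, then the index policy has not touched arm $n$ and rests it at time $t$, so $h_n(t)\le m_t$. There are at most $M$ such arms for each $t$. By (9), these terms also add up to at most $\sum_t\gamma^t\Lambda_t$. Substitution into (11) completes the proof. $\square$

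### A.7. Proof of Proposition 5.2

Fix $b>0$ and an integer $m\ge1$. Take $(m+1)M$ identical arms whose values of $X$ are *stream*, *prize*, and *spent*.

- A stream pays $1$ and remains a stream. It stays available while played and breaks down when rested.
- A prize never breaks down. When played, it pays $b$ and becomes spent.
- A spent arm remains spent, never breaks down, and pays nothing.

Repairs always succeed and cost $H$. A broken stream cannot make a positive contribution, because all rewards after its first repair are worth at most $\gamma H$ at the time of that repair. Let $I$ be any index function.

*Case 1: $I(\text{stream},1)\ge I(\text{prize},1)$.* Start the first $M$ arms as available streams and the others as available prizes. If $I(\text{stream},1)>0$, the streams are played forever and $J^I=MH$. Otherwise the streams break down at once and no prize is ever played, so $J^I\le0$. Playing the prizes earns $MbH(1-\gamma^m)$. Hence $K_2(I)\ge b(1-\gamma^m)$.

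*Case 2: $I(\text{stream},1)<I(\text{prize},1)$.* Start with $M$ streams, $M$ prizes, and all other arms spent, all available. No stream is played at time $0$, so $J^I\le Mb$. Playing the streams forever earns $MH$. Hence $K_2(I)\ge H/b$.

With $b=\sqrt H$, every index rule satisfies $K_2(I)\ge\sqrt H(1-\gamma^m)$ for every $m$. Thus $K_2^*\ge\sqrt H$.

Finally, $W(\text{stream},1)=1$ and $W(\text{prize},1)=b$. For every $b>1$ the Whittle index falls under Case 2, and letting $b\downarrow1$ gives $K_2(W)\ge H$. $\square$
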